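# Simultaneous minimization of individuals and role instances in fuzzy description logics under continuous t-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to shrink a finite fuzzy interpretation while preserving its concept assertions up to a degree $\gamma\in(0,1]$. Under the Gödel semantics, Nguyen minimized the domain in time $O((m\log l+n)\log n)$ for a fixed signature, where $n$, $m$ and $l$ count individuals, nonzero role instances and truth values. We reduce the time to $O((m+n)\log n)$. Moreover, our output has simultaneously the fewest individuals and the fewest nonzero instances of each role name and each concept name.

The result holds for every continuous t-norm, provided that comparing truth values and rounding them up to idempotents take constant time. It covers fuzzy $\mathcal{ALC}_{reg}$, with implication and truth constants, extended by any combination of inverse roles, nominals and qualified number restrictions, with one exception: inverse roles and number restrictions without nominals, under a non-Archimedean t-norm. In that case, we prove that minimization is NP-hard when the signature is part of the input.

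## 1. Introduction

Replacing a finite structure by a smallest one with the same behavior is a basic task in automata theory and verification. In fuzzy description logics (FDLs), the structures are fuzzy interpretations, that is, graphs whose vertices and edges carry labels to a degree. The behavior to be kept is the degree to which each named individual satisfies each concept.

Nguyen [14] solved this problem under the Gödel semantics for fuzzy $\mathcal{ALC}_{reg}$ with optional inverse roles and nominals. His algorithm returns an interpretation with the smallest domain in time $O((m\log l+n)\log n)$. The factor $\log l$ comes from computing the greatest fuzzy bisimulation [12], and it is still present in the bounds surveyed in [15]. Other t-norms were left for future work. The follow-up [16] treats the product and Łukasiewicz semantics, but only for a language without tests and without implications between arbitrary formulas. Neither [14] nor [16] minimizes the number of role instances or allows number restrictions.

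### 1.1. Motivating example

Consider the Gödel semantics without inverse roles and nominals. Let $0<d_1<\dots<d_k<c_k<\dots<c_1<1$. Let $\mathcal I$ have individuals $u,x_1,\dots,x_k,z_1,\dots,z_k$, of which only $u$ is named. Its nonzero degrees are, for $1\le i,j\le k$,
$$A(z_i)=B(x_i)=d_i,\qquad r(u,x_j)=1,\qquad r(u,z_i)=c_i,\qquad r(x_j,z_i)=d_i .$$

For $\gamma=1$, the algorithm of [14] makes $z_i$ the representative of the block $\{z_i,\dots,z_k\}$. It therefore returns $\mathcal I$ unchanged, with $k^2+2k$ role instances. However, $z_k$ agrees with $z_i$ up to degree $d_i$, so the instance $r(x_j,z_k)$ makes all other instances leaving $x_j$ redundant. Our algorithm returns $3k$ role instances (Example 5.3). Thus, a reduction with the smallest domain can be larger than necessary by a factor of $\Theta(n)$.

### 1.2. Our contributions

Let $\Phi\subseteq\{I,O,Q\}$ indicate the presence of inverse roles, nominals and qualified number restrictions. Let $N$ be the size of the input. The cost model is given in Section 2.3. Our main result, Theorem 5.9, strengthens the main theorem of [14] in three ways.

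- **Time.** The algorithm runs in time $O(N\log N)$ for arbitrary signatures, hence in time $O((m+n)\log n)$ for a fixed one. In the setting of [14], $\Omega(N\log N)$ comparisons are necessary.
- **Size.** A single output minimizes the domain and the number of nonzero instances of every role name and every concept name. The comparison is with all finite reductions, including those with larger domains.
- **Scope.** The result holds for all continuous t-norms and all $\Phi\neq\{I,Q\}$. For Archimedean t-norms, such as the product and Łukasiewicz ones, it also holds for $\Phi=\{I,Q\}$.

In all remaining cases, with the signature as part of the input, approximating the smallest domain size within a factor below 2 is NP-hard (Theorem 6.1).

Our partition refinement procedure also computes the minimal quotient of a $(\min,+)$-weighted automaton over a fixed alphabet in time $O((m+n)\log n)$. This answers, for that semiring, a question of Lombardy and Sakarovitch [10].

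### 1.3. Structure of the work

Section 2 fixes the notation. Section 3 characterizes logical equivalence by bisimulations with idempotent values, and Section 4 shows how to compute it. Section 5 contains the minimization algorithms and the main theorem. Section 6 proves the hardness result. Related work and conclusions follow in Sections 7 and 8.

## 2. Preliminaries

### 2.1. Truth values

Fix a continuous t-norm $\otimes$ with residuum $\Rightarrow$. We write $a\wedge b$ for $\min\{a,b\}$ and $a\Leftrightarrow b$ for $(a\Rightarrow b)\wedge(b\Rightarrow a)$.

The set $K=\{e\mid e\otimes e=e\}$ of idempotents is closed and contains 0 and 1. Let $\lceil a\rceil$ be the least idempotent that is at least $a$. For the Gödel t-norm, $K=[0,1]$. The t-norm is *Archimedean* if $K=\{0,1\}$.

We use the standard fact that $e\otimes a=e\wedge a$ for $e\in K$ [7]. Write $a=_e b$ if $e\wedge a=e\wedge b$. For $e\in K$, residuation gives
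$$e\le(a\Leftrightarrow b)\quad\text{iff}\quad a=_e b. \tag{1}$$
The relation $=_e$ is then a congruence for $\min$, $\max$ and $\otimes$. It is also a congruence for $\Rightarrow$, because for $z\le e$ we have $z\otimes a\le b$ iff $z\otimes(e\wedge a)\le e\wedge b$.

### 2.2. Fuzzy description logics

A signature consists of finite sets $CN$, $RN$ and $IN\ne\emptyset$ of concept, role and individual names. A *basic role* is a role name $r$ or, if $I\in\Phi$, its inverse $r^{-1}$. The roles and concepts of $\mathcal L_\Phi$ are
$$R::=r\mid R\sqcup R\mid R\circ R\mid R^*\mid C?\mid R^{-1},$$
$$C::=d\mid A\mid C\sqcap C\mid C\sqcup C\mid C\otimes C\mid C\to C\mid\exists R.C\mid\forall R.C\mid\{a\}\mid{\ge}k\,R.C .$$
Here $d\in[0,1]$. The constructor $R^{-1}$ requires $I\in\Phi$, and $\{a\}$ requires $O\in\Phi$. The constructor ${\ge}k\,R.C$ requires $Q\in\Phi$, $k\geq1$ and a basic role $R$. The sublanguage $\mathcal L^0_\Phi$ uses only basic roles and omits $\sqcup$, $\otimes$ and $\forall$.

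A *fuzzy interpretation* $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$, elements $a^{\mathcal I}$, and maps $A^{\mathcal I}:\Delta^{\mathcal I}\to[0,1]$ and $r^{\mathcal I}:(\Delta^{\mathcal I})^2\to[0,1]$. All interpretations in this work are finite. We omit superscripts when they are clear.

The operators $\sqcap,\sqcup,\otimes,\to$ are interpreted pointwise by $\min,\max,\otimes,\Rightarrow$. The concept $d$ is constant, and $\{a\}$ is the characteristic function of $\{a^{\mathcal I}\}$. Further, $R^{-1}(x,y)=R(y,x)$, and $(C?)(x,y)$ is $C(x)$ if $x=y$ and 0 otherwise. Finally,
$$(R\circ R')(x,y)=\max_z\,R(x,z)\otimes R'(z,y),$$
$$(\exists R.C)(x)=\max_y\,R(x,y)\otimes C(y),\qquad(\forall R.C)(x)=\min_y\,(R(x,y)\Rightarrow C(y)).$$
The role $R^*$ is the pointwise maximum of the identity relation and the powers of $R$. The value $({\ge}k\,R.C)(x)$ is the $k$-th largest of the values $R(x,y)\otimes C(y)$, counted with multiplicity, and is 0 if $k>|\Delta^{\mathcal I}|$. We call $y$ an *$R$-successor* of $x$ if $R(x,y)>0$.

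### 2.3. Reductions

Let $\mathcal L^0_\Phi\subseteq\mathcal L\subseteq\mathcal L_\Phi$ and $\gamma\in(0,1]$. Following [14], we call $\mathcal J$ a *$\gamma$-reduction* of $\mathcal I$ if
$$\gamma\le\bigl(C^{\mathcal I}(a^{\mathcal I})\Leftrightarrow C^{\mathcal J}(a^{\mathcal J})\bigr)$$
for all concepts $C$ of $\mathcal L$ and all $a\in IN$. It is *optimal* if no $\gamma$-reduction has fewer individuals, fewer nonzero instances of some concept name, or fewer nonzero instances of some role name. The existence of optimal reductions is part of what we prove.

Let $n=|\Delta^{\mathcal I}|$, and let $m$ be the number of nonzero instances of role names. Let $N$ be the sum of $n$, $m$, the number of nonzero instances of concept names, and the size of the signature. For a fixed signature, $O(N\log N)=O((m+n)\log n)$.

We use a RAM on which comparing truth values and evaluating $\lceil\cdot\rceil$ take constant time. For the Gödel, product and Łukasiewicz t-norms and their finite ordinal sums, $\lceil\cdot\rceil$ needs only a bounded number of comparisons.

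## 3. Bisimulations with idempotent values

**Definition 3.1.** A map $Z:\Delta^{\mathcal I}\times\Delta^{\mathcal J}\to K$ is a *$K$-bisimulation* if the following hold whenever $e=Z(x,x')>0$.

- **(B1)** $A(x)=_eA(x')$ for all $A\in CN$. If $O\in\Phi$, then $x=a^{\mathcal I}$ iff $x'=a^{\mathcal J}$, for all $a\in IN$.
- **(B2)** For each basic role $R$, there is a map $y\mapsto y'$ from the $R$-successors of $x$ to those of $x'$ such that $e\wedge R(x,y)\le R(x',y')\wedge Z(y,y')$. There is also a map in the opposite direction with the symmetric property. If $Q\in\Phi$, both maps are injective.

For the Gödel t-norm and $Q\notin\Phi$, these are the fuzzy $\Phi$-bisimulations of [14, 17].

**Lemma 3.2.** *If $Z$ is a $K$-bisimulation and $e=Z(x,x')$, then $C(x)=_eC(x')$ for every concept $C$ of $\mathcal L_\Phi$.*

*Proof.* Push inverses down to role names. We use simultaneous induction on concepts and roles, proving for roles the following claim and its symmetric version.

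$(*)$ If $e\in K$, $e\le Z(x,x')$ and $w=e\wedge R(x,y)>0$, then $w\le R(x',y')\wedge Z(y,y')$ for some $y'$.

Basic roles, unions and tests are immediate. For $R\circ R'$, let $z$ attain the maximum, and put $u=e\wedge R(x,z)$ and $v=\lceil u\rceil\wedge R'(z,y)$. Since $u\otimes\lceil u\rceil=u$, we have $u\otimes v=w$. The claim for $R$ gives $z'$ with $R(x',z')\ge u$ and, as $Z$ has values in $K$, with $Z(z,z')\ge\lceil u\rceil$. The claim for $R'$ then gives $y'$ with $v\le R'(z',y')\wedge Z(y,y')$. This $y'$ is as required. The case of $R^*$ follows by iteration.

For concepts, the atomic and propositional cases follow from (B1) and the congruence property. Let $y$ be an $R$-successor of $x$, let $u=e\wedge R(x,y)>0$, and let $y'$ be given by $(*)$. By induction, $C(y)=_{\lceil u\rceil}C(y')$. Hence
$$e\wedge(R(x,y)\otimes C(y))=u\otimes C(y)=u\otimes C(y')\le R(x',y')\otimes C(y').$$
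By symmetry, this settles $\exists R.C$. With the injective maps of (B2), it also settles ${\ge}k\,R.C$.

Finally, put $c=e\wedge(\forall R.C)(x')$. Then $c\otimes R(x,y)=c\otimes u\le C(y')\wedge\lceil u\rceil\le C(y)$. Thus $c\le(\forall R.C)(x)$, and symmetry completes the proof. □

For individuals $x,x'$ of possibly different interpretations, let $E(x,x')$ be the greatest $e\in K$ such that $C(x)=_eC(x')$ for all concepts $C$ of $\mathcal L^0_\Phi$. It exists because $K$ is closed. For $d\in(0,1]$, write $x\equiv_dx'$ if $E(x,x')\ge d$. This is an equivalence relation, and it coincides with $\equiv_{\lceil d\rceil}$.

**Lemma 3.3.** *If $x\not\equiv_dx'$, then some concept $C$ of $\mathcal L^0_\Phi$ satisfies $C(x)=1$ and $C(x')<d$.*

*Proof.* Choose $D$ with $D(x)\ne_{\lceil d\rceil}D(x')$. Let $b=D(x)$ and $D'=(D\to b)\sqcap(b\to D)$. Then $D'(x)=1$, and $c=D'(x')<\lceil d\rceil$ by (1).

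By continuity, the $\otimes$-powers of $c$ decrease to an idempotent. This idempotent is less than $\lceil d\rceil$, hence less than $d$. So $z=c^k<d$ for some $k\geq1$. Take
$$C=\bigl(D'\to(D'\to\cdots(D'\to z)\cdots)\bigr)\to z,$$
with $k$ occurrences of $D'$. Then $C(x)=(z\Rightarrow z)=1$ and $C(x')=((c^k\Rightarrow z)\Rightarrow z)=z$. □

A *node* $[x]_d$ is the pair consisting of a *level* $d\in(0,1]$ and the $\equiv_d$-class of $x$. The class is taken across all interpretations under consideration. We order nodes by
$$[x]_d\sqsubseteq[y]_{d'}\quad\text{iff}\quad d\le d'\text{ and }x\equiv_dy .$$
The words *above* and *below* refer to this non-strict order. Two nodes are comparable iff their classes intersect.

We use the symbol $\approx$ as follows.

- If $Q\in\Phi$, it denotes equality, both of natural numbers and of finite multisets of nodes.
- If $Q\notin\Phi$, two numbers are related if both are zero or both are positive. Two multisets are related if every member of either is below a member of the other. Equivalently, they have the same set of maximal nodes.

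In both cases, $M\approx M'$ iff, for every node $t$, the numbers of members of $M$ and of $M'$ above $t$ are related by $\approx$. For $Q\in\Phi$, this is seen by taking a maximal node whose multiplicities differ.

For a basic role $R$ and $e\in K\setminus\{0\}$, let $M_R(x,e)$ be the multiset of nodes $[y]_{e\wedge R(x,y)}$, where $y$ ranges over the $R$-successors of $x$.

**Lemma 3.4.** *Let $x\equiv_ex'$ with $e\in K\setminus\{0\}$, and let $R$ be a basic role. For all $d\in(0,e]$ and all $y$,*
$$|\{z\mid R(x,z)\ge d,\ z\equiv_dy\}|\ \approx\ |\{z\mid R(x',z)\ge d,\ z\equiv_dy\}|. \tag{2}$$
*Consequently, $M_R(x,e)\approx M_R(x',e)$.*

*Proof.* Apply Lemma 3.3 to $y$ and each $z\not\equiv_dy$ in the two domains. Let $C$ be the $\sqcap$-conjunction of the resulting concepts and the constant 1. Then $C(z)\ge\lceil d\rceil$ if $z\equiv_dy$, and $C(z)<d$ otherwise. Hence $R(x,z)\otimes C(z)\ge d$ iff $R(x,z)\ge d$ and $z\equiv_dy$.

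The left side of (2) is therefore positive iff $(\exists R.C)(x)\ge d$. It is at least $k$ iff $({\ge}k\,R.C)(x)\ge d$. The same holds for $x'$, which proves (2). The two sides of (2) count the members of $M_R(x,e)$ and $M_R(x',e)$ above $[y]_d$, and no member has a level greater than $e$. This gives the last assertion. □

**Theorem 3.5.** *$E$ is the greatest $K$-bisimulation between any two finite interpretations. Moreover, $\mathcal J$ is a $\gamma$-reduction of $\mathcal I$ iff $a^{\mathcal I}\equiv_\gamma a^{\mathcal J}$ for all $a\in IN$.*

*Proof.* Condition (B1) holds by the definition of $E$. For $e=E(x,x')$, the relation $[y]_{e\wedge R(x,y)}\sqsubseteq[y']_{e\wedge R(x',y')}$ is precisely the inequality in (B2). So (B2) follows from Lemma 3.4. By Lemma 3.2, $E$ is the greatest $K$-bisimulation. In the second assertion, "if" follows from Lemma 3.2 and (1), and "only if" from Lemma 3.3. □

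Thus, reductions do not depend on the choice of $\mathcal L$, and $\gamma$ can be replaced by $\lceil\gamma\rceil$. From now on, we assume $\gamma\in K$ and say simply *reduction*.

**Remark 3.6.** The passage from (2) to (B2) uses only that the relations $\equiv_d$ are nested equivalences. It therefore applies to any $K$-valued relation $Z$ on $\Delta^{\mathcal I}$ whose cuts $\{Z\ge d\}$ are equivalences satisfying (2).

## 4. Computing fuzzy partitions

We view $\mathcal I$ as a labeled graph. For each basic role $R$ with $R(x,y)>0$, there is an edge from $x$ to $y$ with label $R$ and weight $R(x,y)$. For each $A(x)>0$, there is a loop at $x$ with label $A$ and weight $A(x)$. If $O\in\Phi$, there is also a loop at $a^{\mathcal I}$ with label $a$ and weight 1. For these additional labels, (2) expresses exactly (B1). In this section, $R$ ranges over all labels.

Let $0=e_0<e_1<\dots<e_\ell=1$ list 0, $\gamma$, 1 and the values $\lceil w\rceil$ for all edge weights $w$. At stage $i\geq 1$, an edge of weight $w$ has the *key*
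$$\kappa_i(w)=\begin{cases}0&\text{if }w\le e_{i-1},\\ w&\text{if }e_{i-1}<w<e_i,\\ 1&\text{if }w\ge e_i.\end{cases}$$
The *profile* $\pi(x,R,S)$ describes the $R$-edges from $x$ into a set $S$. If $Q\notin\Phi$, it is their greatest key, or 0 if there are none. If $Q\in\Phi$, it is the multiset of their nonzero keys.

Algorithm 1 follows the scheme of Paige and Tarjan [20], with a partition $P$ that refines a partition $X$. Neither partition is reset between stages.

**Algorithm 1.**

1. Set $P:=X:=P_0:=\{\Delta^{\mathcal I}\}$, and give every edge the key 0.
2. For $i=1,\dots,\ell$:
   - (a) Update the keys to $\kappa_i$. Split the blocks of $P$ according to the profiles $\pi(\cdot,R,S)$, for all labels $R$ and all $S\in X$.
   - (b) While $P\ne X$, do the following. Choose $S\in X$ and $B\in P$ with $B\subset S$ and $|B|\le|S|/2$. Replace $S$ in $X$ by $B$ and $S\setminus B$. Split the blocks of $P$ according to $\pi(\cdot,R,B)$ and $\pi(\cdot,R,S\setminus B)$, for all labels $R$.
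   - (c) Denote the current $P$ by $P_i$.

**Lemma 4.1.** *For $1\le i\le\ell$, $P_i$ is the partition of $\Delta^{\mathcal I}$ into $\equiv_{e_i}$-classes.*

*Proof.* For $d\in(e_{i-1},e_i]$, we have $\kappa_i(w)\ge d$ iff $w\ge d$. So, at stage $i$, we have $\pi(x,R,S)=\pi(x',R,S)$ iff, for every such $d$, the numbers of $R$-edges of weight at least $d$ from $x$ and from $x'$ into $S$ are related by $\approx$. It suffices to test $d=e_i$ and the edge weights in $(e_{i-1},e_i)$. All these values satisfy $\lceil d\rceil=e_i$.

By (2), $\equiv_{e_i}$-equivalent individuals therefore have equal profiles for every union of $\equiv_{e_i}$-classes. By induction on $i$, all blocks of $P$ and $X$ are such unions when stage $i$ begins. Each split preserves this property. Hence $\equiv_{e_i}$ refines $P_i$.

Conversely, after (a) and after each iteration of (b), individuals in one block of $P$ have equal profiles for all blocks of $X$. At the end of a stage, $P=X$. Let $Z(x,x')$ be the greatest $e_i$ such that $x$ and $x'$ share a block of $P_i$. The cut of $Z$ at $d\in(e_{i-1},e_i]$ is given by $P_i$, so these cuts satisfy (2) for all labels. By Remark 3.6, $Z$ is a $K$-bisimulation. Thus $Z\le E$, and $P_i$ refines $\equiv_{e_i}$. □

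**Lemma 4.2.** *Algorithm 1 can be implemented in time $O(N\log N)$. It orders $\Delta^{\mathcal I}$ so that every block of every $P_i$ is an interval. The interval of $P_i$ containing a given individual can then be found in time $O(\log n)$.*

*Proof.* We sort the truth values and replace them by their ranks. A list of tuples of bounded length with entries of magnitude $O(N)$ can then be grouped by equality in linear time, using reusable buckets.

We store the individuals in an array in which the blocks of $P$ are intervals. All blocks can be split by a given set $W$ in time $O(|W|)$, by moving the members of $W$ to the fronts of their blocks. Each new boundary is marked with the current stage. The blocks of $P_i$ are delimited by the boundaries with marks at most $i$. A range-minimum tree, built at the end, locates these boundaries in time $O(\log n)$.

As in [20], we keep a list of the blocks of $X$ that contain several blocks of $P$, and take for $B$ the smaller of the first two. The set $S\setminus B$ keeps the identifier of $S$. Since $X$ is never coarsened, an individual lies in the chosen block $B$ at most $\log_2n$ times during the whole run. Scanning these blocks and their incoming edges therefore costs $O(N\log n)$ in total.

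If $\lceil w\rceil=e_j$, the key of an edge of weight $w$ changes only at stages $1$, $j$ and $j+1$. So there are $O(N)$ key changes, and we list them by stage in advance.

*Case $Q\in\Phi$.* In (a), we use the changed edges to compute the net change $c$ in the multiplicity of each key $\kappa>0$ in each profile $\pi(x,R,S)$. We split by each set of individuals sharing a tuple $(R,S,\kappa,c)$ with $c\ne0$. This is the required split, because the old profiles were constant on blocks of $P$. In (b), we count the edges into $B$ and split in the same way. The profile for $S\setminus B$ is determined by those for $S$ and $B$. The work is linear in the number of edges examined.

*Case $Q\notin\Phi$.* For each $x$, $R$ and $S\in X$ with at least one $R$-edge from $x$ into $S$, we keep these edges at the leaves of a balanced binary tree. Each edge points to its leaf, and each inner vertex stores the greatest key below it. A tree is never reshaped, and a vacated leaf holds 0. Thus, the root holds $\pi(x,R,S)$.

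In (a), each key change is propagated in time $O(\log n)$. We then split by the tuples $(R,S,\kappa)$ of those trees whose root value has changed to $\kappa$.

In (b), we group the edges into $B$ by source $x$ and label $R$. For a group of $k$ edges, we build a new tree in time $O(k)$. We vacate their $k$ leaves in the old tree, mark the ancestors of these leaves, and recompute each marked vertex once, from the bottom up. The old tree now serves $S\setminus B$.

We then split by the tuples $(R,\pi(x,R,B),\pi(x,R,S\setminus B))$ with $\pi(x,R,B)>0$. This suffices: if $\pi(x,R,B)=0$, then $\pi(x,R,S\setminus B)=\pi(x,R,S)$, which is constant on the block of $x$.

It remains to bound the recomputation. Suppose the old tree was built with $s$ leaves. Its height is at most $1+\log_2s$, and at most $\min\{2^j,k\}$ vertices are marked at depth $j$. Hence $O(k(1+\log(s/k)))$ vertices are marked. We charge $1+\log_2(s/k)$ to each of the $k$ edges.

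During the run, an edge passes through trees built with $s_0\ge s_1\ge\dots\ge s_q$ leaves, where $s_0\le n$ and $q\le\log_2n$. Its total charge is
$$\sum_{j=1}^{q}\Bigl(1+\log_2\frac{s_{j-1}}{s_j}\Bigr)\le2\log_2n .$$
Summing over the $O(N)$ edges completes the proof. □

**Corollary 4.3.** *For a fixed signature or alphabet, each of the following can be computed in time $O((m+n)\log n)$:*

- (a) *the compact fuzzy partition [12, 14] of the greatest fuzzy auto-bisimulation of $\mathcal I$ under the Gödel semantics;*
- (b) *the partition given by the greatest crisp auto-bisimulation of $\mathcal I$;*
- (c) *the minimal quotient of a $(\min,+)$-weighted automaton with $n$ states and $m$ transitions.*

*Proof.* (a) Run Algorithm 1 with $K=[0,1]$ and $\gamma=1$. No weight lies in $(e_{i-1},e_i)$. For $d$ in this interval, a run with $\gamma=d$ has the same first $i$ stages, so $\equiv_d$ equals $\equiv_{e_i}$ on $\Delta^{\mathcal I}$. The compact fuzzy partition is the tree of all these classes. To build it, recursively cut each interval at its inner boundaries of least mark $i$, and give it the degree $e_{i-1}$. An interval without inner boundaries has degree 1.

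(b) Take $K=\{0,1\}$.

(c) The minimal quotient is given by the coarsest partition in which states of one block have the same final weight and, for each letter, the same least weight of a transition into each block. Map the finite weights into $(0,1]$, reversing their order. Treat letters as role names and final weights as a concept name, and apply (b). □

## 5. Minimizing fuzzy interpretations

Every interpretation $\mathcal J$ constructed below has a domain $Y\subseteq\Delta^{\mathcal I}$ and interprets each concept name by restricting $A^{\mathcal I}$ to $Y$. For members of $Y$, the notions $E$, $\equiv_d$, $[\cdot]_d$ and $M_R$, as well as degrees without superscripts, always refer to $\mathcal I$.

**Lemma 5.1.** *Such an interpretation $\mathcal J$ is a reduction of $\mathcal I$ if some $h:Y\to K\setminus\{0\}$ satisfies the following conditions.*

- **(R1)** *$h(a^{\mathcal J})\ge\gamma$ and $a^{\mathcal J}\equiv_\gamma a^{\mathcal I}$ for all $a\in IN$.*
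- **(R2)** *$r^{\mathcal J}(y,z)\le h(y)\wedge h(z)$ for all $r\in RN$ and $y,z\in Y$.*
- **(R3)** *For every $y\in Y$ and basic role $R$, the multiset of nodes $[z]_{R^{\mathcal J}(y,z)}$ with $R^{\mathcal J}(y,z)>0$ is related by $\approx$ to $M_R(y,h(y))$.*

*Proof.* Put $Z(x,y)=E(x,y)\wedge h(y)$ for $x\in\Delta^{\mathcal I}$ and $y\in Y$. By (R1) and Theorem 3.5, it suffices to show that $Z$ is a $K$-bisimulation between $\mathcal I$ and $\mathcal J$. Condition (B1) holds; for nominals, note that (R1) forces $a^{\mathcal J}=a^{\mathcal I}$ when $O\in\Phi$.

Let $e=Z(x,y)>0$. The map $[z]_d\mapsto[z]_{e\wedge d}$ is monotone, so it preserves $\approx$. By Lemma 3.4 and (R3), $M_R(x,e)$ is therefore related by $\approx$ to the multiset of nodes $[z]_{e\wedge R^{\mathcal J}(y,z)}$. This yields the two maps of (B2), with $E$ in place of $Z$. In each resulting inequality involving a successor $z\in Y$, the left side is at most $R^{\mathcal J}(y,z)$, hence at most $h(z)$ by (R2). So the inequalities hold for $Z$ as well. □

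In any interpretation, define $\rho(x)$ as the maximum of $\gamma\wedge\lceil w_1\rceil\wedge\dots\wedge\lceil w_k\rceil$ over all paths from a named individual to $x$ along basic roles, where $k\ge0$ and $w_1,\dots,w_k>0$ are the degrees of the steps. If there is no such path, put $\rho(x)=0$. If $\rho(x)>0$, we call $x$ *reachable* and call $\tau(x)=[x]_{\rho(x)}$ its *type*. For every basic role $R$,
$$\rho(y)\ge\rho(x)\wedge R(x,y). \tag{3}$$

**Lemma 5.2.** *If $\mathcal J'$ is a reduction of $\mathcal I$, then every type of either interpretation is below a type of the other. In particular, they have the same maximal types.*

*Proof.* Let $x_0,\dots,x_k=x$ be a path attaining $e=\rho(x)$. Let $x_0'$ be the individual of the other interpretation denoted by a name of $x_0$. Then $x_0\equiv_ex'_0$.

Suppose $x_{i-1}\equiv_ex'_{i-1}$, and put $d=e\wedge w_i$, so that $\lceil d\rceil=e$. By (2), there is a step of degree at least $d$ from $x'_{i-1}$ to some $x'_i\equiv_ex_i$. By induction, $\rho(x'_k)\ge e$ and $\tau(x)\sqsubseteq\tau(x'_k)$. □

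### 5.1. Logics without number restrictions

Let $Q\notin\Phi$. We keep one individual of each maximal type. Such an individual $y$ needs one $R$-successor for each node in the set $D_R(y)$ of maximal members of $M_R(y,\rho(y))$. With inverse roles, one role instance may meet a need of its source and a need of its target at once, so we pair these needs whenever possible.

A *pattern* is a triple $p=(r,s,t)$, where $r\in RN$ and $s,t$ are nodes of the same level. The lists $F_p$ and $G_p$ below are initially empty.

**Algorithm 2.**

1. Let $Y$ contain one individual of each maximal type of $\mathcal I$. For a node $t$ below some type of $\mathcal I$, let $\mathit{rep}(t)$ be any $y\in Y$ with $t\sqsubseteq\tau(y)$.
2. Set $a^{\mathcal J}:=\mathit{rep}([a^{\mathcal I}]_\gamma)$ for each $a\in IN$.
3. For each $y\in Y$, $r\in RN$ and $t\in D_r(y)$, of level $d$, add $y$ to $F_{(r,[y]_d,t)}$.
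4. If $I\in\Phi$, then for each $z\in Y$, $r\in RN$ and $s\in D_{r^{-1}}(z)$, of level $d$, add $z$ to $G_{(r,s,[z]_d)}$.
5. For each pattern $p=(r,s,t)$, of level $d$, with $k_p=\max\{|F_p|,|G_p|\}>0$:
   - (a) Let $y_1,\dots,y_{k_p}$ be $F_p$ padded with copies of $\mathit{rep}(s)$.
   - (b) Let $z_1,\dots,z_{k_p}$ be $G_p$ padded with copies of $\mathit{rep}(t)$.
   - (c) For each $j$, raise $r^{\mathcal J}(y_j,z_j)$, initially 0, to $d$ if it is smaller.

By (3), every member of $D_R(y)$ is below a type of $\mathcal I$. So the representatives used in statement 5 exist.

**Example 5.3.** In Section 1.1, all $2k+1$ types are distinct and maximal. The set $D_r(u)$ has $2k$ members. The nodes $[z_i]_{d_i}$ form a chain, so $D_r(x_j)=\{[z_k]_{d_k}\}$. The output therefore has $3k$ role instances. □

**Lemma 5.4.** *Algorithm 2 returns a reduction of $\mathcal I$.*

*Proof.* We apply Lemma 5.1 with $h=\rho$. Condition (R1) is clear. Every pair $(y,z)$ generated for a pattern $(r,s,t)$ of level $d$ satisfies $s\sqsubseteq\tau(y)$ and $t\sqsubseteq\tau(z)$. This gives (R2), as well as $[y]_d=s$ and $[z]_d=t$.

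Since $k_p>0$, there are $u,v\in\Delta^{\mathcal I}$ with $r(u,v)\ge d$, $[u]_d=s$ and $[v]_d=t$. As $y\equiv_du$, (2) gives $v'\equiv_dv$ with $r(y,v')\ge d$. Since $\rho(y)\ge d$, the node $[z]_d$ is below a member of $M_r(y,\rho(y))$.

Conversely, let $t\in D_r(y)$ have level $d$. Statements 3 and 5 produce $z$ with $r^{\mathcal J}(y,z)\ge d$ and $[z]_d=t$. This proves (R3) for $r$. If $I\in\Phi$, the argument for $r^{-1}$ is symmetric. □

**Lemma 5.5.** *The reduction returned by Algorithm 2 is optimal.*

*Proof.* Let $\mathcal J'$ be any reduction. By Lemma 5.2, each $y\in Y$ has a counterpart $y^*\in\Delta^{\mathcal J'}$ of the same type. The map $y\mapsto y^*$ is injective, and $A(y)>0$ iff $A(y^*)>0$. This settles the domain and the concept names.

To each nonzero instance $r(x,z)$ of $\mathcal J'$ with $\rho(x)>0$, assign the pattern $(r,[x]_d,[z]_d)$, where $d=\rho(x)\wedge r(x,z)$. Fix a pattern $p=(r,s,t)$ and let $y\in F_p$. By Lemma 3.4, $t$ is a maximal member of $M_r(y^*,\rho(y^*))$. So some instance with source $y^*$ has pattern $p$. Hence at least $|F_p|$ instances have this pattern.

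If $I\in\Phi$, then (3), applied to $r$ and to $r^{-1}$, gives
$$\rho(x)\wedge r(x,z)=\rho(z)\wedge r(x,z).$$
The pattern of an instance can thus be read from its target as well. By the symmetric argument, at least $|G_p|$ instances have pattern $p$.

Each instance has at most one pattern. Therefore $\mathcal J'$ has at least $\sum_pk_p$ nonzero instances of $r$, where the sum is over the patterns with first component $r$. Algorithm 2 creates at most that many. □

### 5.2. Number restrictions without inverse roles

With number restrictions, several equivalent individuals may have to be kept. Optimality then follows from a count of individuals.

**Lemma 5.6.** *Let $Q\in\Phi$, and let $\mathcal J$ satisfy the conditions of Lemma 5.1. Suppose that for every reduction $\mathcal J'$ there is an injection $y\mapsto y^*$ of $Y$ into $\Delta^{\mathcal J'}$ with $E(y,y^*)>0$. Then $\mathcal J$ is optimal.*

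*Proof.* We have $A(y)>0$ iff $A(y^*)>0$. By Lemma 3.4 and (R3), $y^*$ has as many $r$-successors in $\mathcal J'$ as $y$ has in $\mathcal J$. □

Let $Q\in\Phi$ and $I\notin\Phi$. To *admit $y$ at height $e$* means to add $y$ to $Y$, set $h(y):=e$, and insert a request $(y,r,v)$ with priority $e\wedge r(y,v)$ into a queue for every $r$ and $v$ with $r(y,v)>0$.

**Algorithm 3.**

1. From each $\equiv_\gamma$-class containing named individuals, admit one of them at height $\gamma$. Let it interpret all names of that class.
2. While the queue is nonempty, extract a request $(y,r,v)$ of greatest priority $d$, and do the following.
   - (a) If possible, choose $z\in Y$ with $z\equiv_dv$ and $r^{\mathcal J}(y,z)=0$.
   - (b) Otherwise, choose $z\in\Delta^{\mathcal I}\setminus Y$ with $z\equiv_dv$ and admit it at height $\lceil d\rceil$.
   - (c) Set $r^{\mathcal J}(y,z):=d$.

**Lemma 5.7.** *Algorithm 3 is well defined and returns an optimal reduction.*

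*Proof.* Requests inserted in (b) have priority at most $\lceil d\rceil$. So the values $\lceil d\rceil$ never increase during the run, and every $z\in Y$ has $h(z)\ge\lceil d\rceil$ for the current $d$. The requests with a fixed source are inserted together, so they are extracted in order of non-increasing priority.

Suppose that (b) is reached and $Y$ has $k$ members equivalent to $v$ under $\equiv_d$. Each of them, say $z'$, was chosen for a different earlier request $(y,r,v')$ of priority at least $d$. Then $v'\equiv_dz'\equiv_dv$. Counting $v$ itself, we obtain
$$|\{v'\in\Delta^{\mathcal I}\mid r(y,v')\ge d,\ v'\equiv_dv\}|\ge k+1. \tag{4}$$
So the choice in (b) is possible.

Conditions (R1) and (R2) now hold. Condition (R3) holds because each request $(y,r,v)$ produces its own $r$-successor $z$ of $y$, with $[z]_d=[v]_d$.

Let $\mathcal J'$ be any reduction. For $z\in Y$, let $k_z$ be the number of members of $Y$ in the class of $[z]_{h(z)}$ just after $z$ is admitted. We claim that $\mathcal J'$ has at least $k_z$ individuals in this class. In statement 1, $k_z=1$ and a named individual suffices. In (b), induction gives $y'\in\Delta^{\mathcal J'}$ with $y'\equiv_{h(y)}y$, and the claim follows from (4) and (2).

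For each minimal node $t$ of $\{[z]_{h(z)}\mid z\in Y\}$, let $Y_t=\{z\in Y\mid t\sqsubseteq[z]_{h(z)}\}$. These sets partition $Y$. The last admitted member $z$ of $Y_t$ has the least height in $Y_t$. So $[z]_{h(z)}=t$ and $k_z\ge|Y_t|$. Thus $Y_t$ injects into the individuals of $\mathcal J'$ in the class of $t$. Distinct minimal nodes have disjoint classes, so Lemma 5.6 applies. □

### 5.3. Number restrictions with inverse roles

Let $\{I,Q\}\subseteq\Phi$, and write $x\sim x'$ if $E(x,x')>0$. By Lemma 3.4, for $\sim$-classes $B,B'$ and a basic role $R$, all members of $B$ have the same number $c_R(B,B')$ of $R$-successors in $B'$.

**Lemma 5.8.** *If $O\in\Phi$ or $K=\{0,1\}$, an optimal reduction can be constructed in time $O(N\log N)$.*

*Proof.* Let $\mathcal J'$ be any reduction. By Lemma 5.2, the same $\sim$-classes contain reachable individuals of $\mathcal I$ and of $\mathcal J'$. We consider only these classes, and let $n_B$ and $n'_B$ count those individuals. Double counting gives
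$$n_B\,c_R(B,B')=n_{B'}\,c_{R^{-1}}(B',B),$$
and likewise for $n'$. Call $B$ and $B'$ adjacent if some $c_R(B,B')$ is positive. Then $n'_B/n_B$ is constant on each connected component of this graph. Each component contains the class of a named individual.

If $O\in\Phi$, such a class has $n_B=n'_B=1$. Hence $n'_B=n_B$ for all $B$. By Lemma 5.6 with $h=1$, the restriction of $\mathcal I$ to its reachable individuals is optimal.

Now let $K=\{0,1\}$, so that $\sim$ coincides with every $\equiv_d$. Fix a component, and divide its numbers $n_B$ by their greatest common divisor to obtain numbers $p_B$. Let $q$ be the least positive integer with $qp_{B'}\ge c_R(B,B')$ for all $R$ and all $B,B'$ in the component.

Since the $p_B$ have greatest common divisor 1, we have $n'_B=q'p_B$ for a positive integer $q'$. Since $n'_{B'}\ge c_R(B,B')$, we have $q'\ge q$. This also applies to $\mathcal J'=\mathcal I$. We can therefore choose a set $Y_B$ of $qp_B$ individuals of $\mathcal I$ in each class $B$. Let $Y$ be their union, and interpret each name in its class.

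Fix $r$, $B$ and $B'$ with $c_r(B,B')>0$. Put $u=|Y_B|$, $v=|Y_{B'}|$ and $g=\gcd(u,v)$. Number the members of $Y_B$ and of $Y_{B'}$ from 0, and divide the pairs $(i,j)$ into $g$ layers according to $(i-j)\bmod g$. In each layer, every $i$ occurs $v/g$ times and every $j$ occurs $u/g$ times.

By Lemma 3.4, all members of $B$ have the same number $\alpha_w$ of $r$-successors in $B'$ of degree exactly $w$. Likewise, all members of $B'$ have the same number $\beta_w$ of $r$-predecessors in $B$ of that degree. Double counting gives $u\alpha_w=v\beta_w$. So $\alpha_w=\lambda_wv/g$ and $\beta_w=\lambda_wu/g$ for an integer $\lambda_w$. Moreover,
$$\sum_w\lambda_w=g\,c_r(B,B')/v\le g.$$
For each $w$, assign the degree $w$ to all pairs of $\lambda_w$ layers, using each layer at most once. Then (R1)–(R3) hold with $h=1$, and Lemma 5.6 gives optimality.

The classes are computed by Algorithm 1, and the numbers $\alpha_w$ are read from one member of each class. There are $O(N)$ gcd computations, each costing $O(\log n)$. By optimality, at most $m$ role instances are written, each in constant time. □

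### 5.4. The main theorem

**Theorem 5.9.** *Let $\otimes$ be a continuous t-norm and $\Phi\subseteq\{I,O,Q\}$. Assume that $\Phi\ne\{I,Q\}$ or that $\otimes$ is Archimedean. Given a finite fuzzy interpretation $\mathcal I$ and $\gamma\in(0,1]$, one can compute in time $O(N\log N)$, in the model of Section 2.3, a fuzzy interpretation $\mathcal J$ with the following properties.*

- (a) *$\gamma\le(C^{\mathcal I}(a^{\mathcal I})\Leftrightarrow C^{\mathcal J}(a^{\mathcal J}))$ for all concepts $C$ of $\mathcal L_\Phi$ and all $a\in IN$.*
- (b) *Every finite interpretation that satisfies (a) for the concepts of $\mathcal L^0_\Phi$ has at least as many individuals as $\mathcal J$, and at least as many nonzero instances of each concept name and each role name.*
- (c) *There is a $K$-bisimulation $Z$ between $\mathcal I$ and $\mathcal J$ with $Z(a^{\mathcal I},a^{\mathcal J})=\lceil\gamma\rceil$ for all $a\in IN$.*

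*Proof.* Assertions (a) and (b) follow from Theorem 3.5 and Lemmas 5.4, 5.5, 5.7 and 5.8. For (c), take the minimum of $\lceil\gamma\rceil$ and the greatest $K$-bisimulation between $\mathcal I$ and $\mathcal J$.

It remains to implement Algorithms 2 and 3. We first run Algorithm 1. For every level $d$ used later, $\lceil d\rceil$ is one of $e_1,\dots,e_\ell$. By Lemma 4.2, a node can thus be represented by its level and an interval, obtained in time $O(\log N)$.

*Algorithm 2.* The function $\rho$ is computed by the bottleneck version of Dijkstra's algorithm. To find the maximal nodes of a list, remove duplicates and sort by increasing left endpoint, breaking ties by increasing level. A node strictly above $t$ then comes after $t$, and its left endpoint lies in the interval of $t$. If such a node exists, the node immediately after $t$ also has its left endpoint in that interval. It is therefore comparable with $t$, and hence above $t$. So one scan identifies the maximal nodes.

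For $\mathit{rep}(t)$, we find by binary search any $y\in Y$ in the interval of $t$. Its type is comparable with $t$. It cannot be strictly below $t$, because it is maximal and $t$ is below some type. Finally, the lists $F_p$ and $G_p$ have at most $2m$ entries in total and are formed by sorting.

*Algorithm 3.* There are at most $m$ requests. We store $Y$ and each nonempty set $W_{y,r}=\{z\mid r^{\mathcal J}(y,z)>0\}\subseteq Y$ as binary tries over array positions, with a counter at each vertex. An interval is a union of $O(\log n)$ dyadic intervals. Comparing their counters and descending finds a member of $Y\setminus W_{y,r}$ in the interval, or shows that there is none. A member of $\Delta^{\mathcal I}\setminus Y$ is found in the same way. Each request thus costs $O(\log N)$. □

For the Gödel t-norm and $\Phi\subseteq\{I,O\}$, this theorem gives all three guarantees of the main theorem of [14], with a stronger minimality property and a lower running time.

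**Proposition 5.10.** *Under the Gödel semantics with $\Phi\subseteq\{I,O\}$ and $\gamma=1$, every comparison-based algorithm that finds the smallest domain size of a reduction needs $\Omega(N\log N)$ comparisons in the worst case.*

*Proof.* Given $d_1,\dots,d_k\in(0,1)$, take one named individual $u$ and further individuals $v_1,\dots,v_k$. Put $r(u,v_i)=1$ and $A(v_i)=d_i$, with all other degrees 0. Then $\rho=1$ everywhere, and $v_i\equiv_1v_j$ iff $d_i=d_j$. So the smallest domain size is $1+|\{d_1,\dots,d_k\}|$. Deciding whether $k$ numbers are distinct needs $\Omega(k\log k)$ comparisons [1]. □

## 6. Hardness of the remaining case

**Theorem 6.1.** *Let $\Phi=\{I,Q\}$ and $\gamma=1$, and let $\otimes$ have an idempotent $e\in(0,1)$. When the signature is part of the input, it is NP-hard to distinguish interpretations that have a reduction with half as many individuals from interpretations whose domain cannot be reduced. This holds even if only the truth values $0$, $e$ and $1$ occur.*

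*Proof.* The following problem is NP-complete [6]. We are given three-element sets $S_1,\dots,S_u\subseteq\{1,\dots,u\}$ such that each element lies in exactly three of them. We must decide whether some subfamily covers every element exactly once.

Let $s\ge1$ and $t_1,\dots,t_u\ge2$ be integers such that, for each $i$, the number $7s-\sum_{c:\,i\in S_c}t_c$ is 0 or at least 2. Define $\mathcal I(s,t)$ as follows.

- The domain consists of a set $H$ of $s$ hubs and sets $V_1,\dots,V_u$ of size $7s$. Each of these disjoint sets is marked by its own crisp concept name.
- $V_i$ is divided into parts $V_{i,c}$ of size $t_c$, for the three indices $c$ with $i\in S_c$, and a remainder.
- The concept name $A_c$ has degree 1 on the three parts $V_{i,c}$ and degree $e$ elsewhere. The name $a_c$ denotes a member of $V_{i,c}$, where $i=\min S_c$.
- Each part and each nonempty remainder is ordered cyclically. The role $r$ links each of its members to itself and to the next one, with degree 1.
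- For $i<j$, the role $g_{ij}$ is a bijection from $V_i$ to $V_j$. Whenever $i,j\in S_c$, it maps $V_{i,c}$ onto $V_{j,c}$ with degree 1. Its other pairs have degree $e$.
- The role $f$ links each hub to seven members of $V_1$, with degree $e$. Each member of $V_1$ is linked from exactly one hub.

Between any two such interpretations, define $Z$ as follows. It is 1 on pairs from corresponding parts $V_{i,c}$. It is $e$ on all other pairs from corresponding sets $V_i$ and on pairs of hubs. It is 0 elsewhere.

This is a $K$-bisimulation. For a pair of value $e$, concept degrees agree up to $e$, all nonzero role degrees are at least $e$, and the numbers of successors in each marked set agree. For a pair in $V_{i,c}$, concept degrees are equal, and the edges of degree 1 on both sides are exactly the $r$-edges and the $g$-edges to or from the parts $V_{j,c}$. Hence all the interpretations $\mathcal I(s,t)$ are reductions of one another. Also, all members of one part $V_{i,c}$ are $\equiv_1$-equivalent.

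The input is $\mathcal I=\mathcal I(2,(2,\dots,2))$, which has $2(7u+1)$ individuals. If an exact cover exists, put $t_c=3$ for its sets and $t_c=2$ for the others. Then $\mathcal I(1,t)$ is a reduction with $7u+1$ individuals.

Conversely, let $\mathcal J'$ be a reduction with fewer than $2(7u+1)$ individuals. By Lemma 5.2, the marking concept names partition its reachable individuals into sets $H',V'_1,\dots,V'_u$. The numbers $c_R(B,B')$ are the same as in $\mathcal I$. So $g_{ij}$ is a bijection from $V'_i$ to $V'_j$, we have $|V'_1|=7|H'|$, and each member of $V'_i$ has two $r$-successors in $V'_i$. There are thus $(7u+1)|H'|$ reachable individuals. This forces $|H'|=1$ and $|V'_i|=7$.

Let $V'_{i,c}$ consist of the members of $V'_i$ that are $\equiv_1$-equivalent to those of $V_{i,c}$. The concept names $A_c$ make these sets disjoint. By Lemma 3.4, each $V'_{i,c}$ is closed under $r$-successors and $r$-predecessors. By the same lemma, $g_{ij}$ maps $V'_{i,c}$ onto $V'_{j,c}$ for $i<j$ in $S_c$. The three sets with index $c$ therefore have a common size $t'_c$. One of them contains $a_c^{\mathcal J'}$ and its two $r$-successors, so $t'_c\ge2$.

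At most one member of $V'_i$ lies outside its three sets $V'_{i,c}$. Such a member would have two $r$-successors, both also outside these sets, which is impossible. Hence $\sum_{c:\,i\in S_c}(t'_c-2)=1$ for every $i$. The sets $S_c$ with $t'_c=3$ form an exact cover. □

## 7. Related work

The closest work is [14]. The minimization problem, the selection of representatives in place of a quotient, and the processing of degrees in decreasing order come from there. Algorithm 3 is a counting version of that procedure. Earlier, quotients were shown to minimize the domain in FDLs with the universal role [18] or the Baaz projection [13].

Under the product and Łukasiewicz semantics, [16] minimizes the domain in time $O(mn)$ once the greatest fuzzy bisimulation is given. Its language allows an implication only if one side is a constant. It therefore preserves fewer assertions than ours, and neither result implies the other.

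For the Gödel t-norm, Section 3 follows the logical characterization in [17]. Hennessy–Milner theorems for crisp bisimulations over chains of truth values are studied by Marti and Metcalfe [11] and Diaconescu [4]. For Archimedean t-norms and $Q\notin\Phi$, Theorem 3.5 shows that the crisp quotient of the reachable part, as in [13], has the smallest domain even without the Baaz projection. Divroodi and Nguyen [5] handle number restrictions in the crisp case by enriching interpretations with edge multiplicities. Our outputs are ordinary interpretations.

Algorithm 1 builds on the smaller-half method of Hopcroft and of Paige and Tarjan [20], and on its fuzzy versions [12, 19], which run in time $O((m\log l+n)\log n)$. Generic partition refinement for non-cancellative monoids [21] also stores weights in balanced trees and pays an extra logarithmic factor. We avoid that factor by removing edges in batches and telescoping the costs. The estimate $O(k(1+\log(s/k)))$ for $k$ paths in a balanced tree is classical in merging [2].

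Discarding dominated successors is analogous to the removal of "little brothers" by Bustan and Grumberg [3]. The layers in Lemma 5.8 adapt known constructions of graphs with a prescribed equitable partition [8, 9].

## 8. Discussion and conclusions

In the cases covered by Theorem 5.9, there is no trade-off between individuals and role instances. One reduction minimizes both, and it can be found in time $O(N\log N)$. Together with Theorem 6.1, this determines, for every continuous t-norm and every $\Phi\subseteq\{I,O,Q\}$, whether minimization over arbitrary signatures takes near-linear time or is NP-hard.

Our hardness proof uses a signature that grows with the input. We leave open the complexity of the case $\Phi=\{I,Q\}$ for a non-Archimedean t-norm and a fixed signature. The algorithms have not been implemented, so their practical performance remains to be measured.
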